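# Multiscale Centrality and Near-Optimal Inputs for Agreement Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of networked agents should commit to a decision when its inputs are significant and stay undecided when they are not. For nonlinear opinion dynamics with attention feedback, the threshold between these responses has been described near a bifurcation point through one centrality eigenvector. We give a global description for any number $N$ of cooperative agents on a strongly connected graph, with inputs that favor one option. We assume that resting attention is subcritical, that maximal attention can sustain an opinion in a pair of agents, and that the attention threshold is small. For Hill exponent $n>1$, how small depends on the linear gain $T$ of the network.

We find the cascade threshold of every such input, up to factors that depend only on the parameters of a single agent. We then construct $O(N\log T)$ centrality vectors that predict it within a factor $O((\log T)^{1/(2n)})$. They give a polynomial-time method, with the same guarantee, for choosing the $k$ agents through which the weakest input triggers a cascade. On general digraphs no polynomial number of vectors improves this factor by more than a doubly logarithmic term, and any single vector errs by a factor of order $N$ when $T$ is bounded. On undirected regular graphs we find the triggering input of least Euclidean norm up to a constant factor, and we identify critical dimensions for lattices.

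## I. Introduction

In a robot team or an animal group, evidence about the environment reaches different members with different strengths. A designer of such a group needs to know which patterns of evidence will set off a collective decision, and where a limited input should be applied to obtain one. Useful answers must remain accurate when the group is large.

The nonlinear opinion dynamics of Bizyaeva, Franci and Leonard [1] provide a setting for these questions. Each agent raises its attention when it observes strong opinions, and this feedback can turn a small input into a network-wide *opinion cascade* [2]. Bizyaeva, Sorochkin, Franci and Leonard [3] related the cascade threshold to a saddle-node bifurcation. They derived the rule that an input is most effective when aligned with a centrality eigenvector of the graph. They also observed numerically that a threshold persists for large inputs, and left its dependence on the attention threshold for future work.

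The analyses in [1], [3] are local to a bifurcation point on a fixed graph. Later work has bounded the region where such reductions are valid [4] and studied large networks at constant attention [5]. A related opinion model has been linked to the linear threshold model [6], in which seed selection is hard to approximate [7]. To our knowledge, no earlier result estimates the threshold in [3] uniformly in the size of the network, or gives an approximation guarantee for input design.

We obtain both for agreement cascades, under Assumptions 1 and 2 below. These require cooperative agents, subcritical resting attention, sufficiently high maximal attention and a small attention threshold. Theorem IV.1 gives the threshold of every nonnegative input up to a constant factor. Our main result, Theorem V.1, shows that an explicit family of *multiscale centrality vectors* predicts this threshold up to a root of a logarithm. Input design over any compact set of nonnegative patterns then reduces to linear maximization. Theorem V.3 shows that the size of the family is optimal when the network gain is bounded, and that its accuracy is nearly optimal on digraphs. The results transfer to disagreement cascades on bipartite graphs. We do not treat disagreement on other graphs.

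Our method compares the dynamics with a discrete Lane–Emden inequality. The solvability criterion that we use is due to Brezis and Cabré [8] and Kalton and Verbitsky [9]. See [10] for general kernels, and [11] for graphs and the critical exponents of lattices. Baras and Pierre [12] characterized solvability by an infinite family of linear tests. Our tests are resolvent analogues of Weissler's necessary condition for the semilinear heat equation [13], and conditions imposed scale by scale are classical in Euclidean potential theory [14]. What we add is a uniform reduction of the opinion model, a short list of tests that is nearly sufficient without geometric hypotheses, and the nearly matching lower bound.

Section II describes the model and Section III carries out the reduction. Section IV gives the threshold formula, Section V treats centrality and input design, and Section VI treats regular graphs.

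## II. Opinion Dynamics Model

There are $N\ge2$ agents on a directed graph $G$ with adjacency matrix $A$, where $a_{ik}\in\{0,1\}$ and $a_{ii}=0$. Agent $i$ *listens to* agent $k$ if $a_{ik}=1$. Products, quotients, powers, scalar functions and inequalities of vectors are taken entrywise. We write $\mathbf 1$ for the vector of ones and $e_i$ for the coordinate vectors.

The opinions $x$ and attentions $u$ respond to an input $b$ according to the model of [3]:

$$
\dot x=-dx+u\tanh(Mx)+b,\qquad \tau_u\dot u=-u+S_u(y(x)), \tag{1}
$$

where

$$
M=\alpha I+\gamma A,\qquad y(x)=(I+A)x^2,\qquad S_u(y)=\underline u+(\bar u-\underline u)\frac{y^n}{y_{th}^n+y^n}.
$$

Here $d,\tau_u,y_{th}>0$, $\alpha\ge0$, and $n\ge1$ is an integer. The group starts at rest, with $x(0)=0$ and $0\le u(0)\le\underline u\mathbf 1$. For $\gamma>0$ and constant attention, the neutral state loses stability at $u_a=d/(\alpha+\gamma\lambda_{max})$, where $\lambda_{max}$ is the Perron eigenvalue of $A$ [1].

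Fix a lower bound $u_0>0$ for the resting attention. A *constant* is a positive number that depends only on $d,\alpha,\gamma,n,\bar u,u_0$. The letters $c,C$ denote constants that may change between occurrences, and $X\asymp Y$ means $cY\le X\le CY$. The following assumption is in force throughout.

**Assumption 1.** *The graph is strongly connected, $\gamma>0$, and*

$$
u_0\le\underline u<u_a,\qquad \bar u>\frac d{\alpha+\gamma},\qquad y_{th}\le y_0,
$$

*where $y_0$ is a sufficiently small constant.*

The first condition bounds $\lambda_{max}$ in terms of the agent parameters. Apart from this, constants are independent of the graph, of its size and of the distance from $\underline u$ to $u_a$. The condition on $\bar u$ says that two attentive agents can sustain an opinion, and it holds in [3, Fig. 2]. Under the reverse strict inequality, opinions decay geometrically along any unforced directed path, so a cascade need not reach every agent.

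We use the notation

$$
p=2n+1,\qquad \beta=\frac p{2n},\qquad \sigma=\sqrt{y_{th}},\qquad \epsilon=d-\underline u(\alpha+\gamma\lambda_{max}),
$$

$$
H=dI-\underline uM,\qquad R=H^{-1},\qquad h=R\mathbf 1,\qquad T=\max_ih_i .
$$

The Neumann series shows that $R$ has positive entries and that $h>\mathbf 1/d$. Up to scale, $h$ is Katz centrality, and $T$ is the steady-state gain of the linearized network. On regular graphs $T=1/\epsilon$, and on undirected graphs $T\le\sqrt N/\epsilon$. A matrix $Z\ge H$ with nonpositive off-diagonal entries satisfies $Zh>0$, so it has a nonnegative inverse [15, Ch. 6].

**Assumption 2.** $\;y_{th}^{\,n}(dT)^{n-1}\le1$.

This assumption will be invoked explicitly. It quantifies the small attention threshold in [3], and it keeps the cubic term of $\tanh$ from masking the attention feedback. It is automatic for $n=1$ once $y_0\le1$. On regular graphs it does not involve $N$.

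We start from a routine consequence of monotonicity. Let $u_1=\frac12\big(\bar u+d/(\alpha+\gamma)\big)$. Since $\lambda_{max}\ge1$, we have $u_1>u_a$.

**Proposition II.1 (All-or-None Response).** *There are constants $K,\vartheta$, with $K\sigma<\vartheta$, such that the following hold for every constant input $b\ge0$.*

**A.** *The trajectory converges to an equilibrium $(x^b,u^b)$, and $x^b$ is the least nonnegative solution of*

$$
dx\ge S_u(y(x))\tanh(Mx)+b. \tag{2}
$$

*Every piecewise continuous input with $|\tilde b(t)|\le b$ produces opinions with $|x(t)|\le x^b$.*

**B.** *Either $x^b<K\sigma\mathbf 1$, or else $x^b\ge\vartheta\mathbf 1$ and $u^b\ge u_1\mathbf 1$.*

*Proof.* The nonnegative orthant is forward invariant, and (1) is cooperative there. A trajectory of a cooperative system is nondecreasing if the vector field is nonnegative at its initial point [16, Ch. 3]. This applies to ours, which is bounded and hence converges to an equilibrium.

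Let $z\ge0$ solve (2). For $|\tilde b(t)|\le b$, the vector field does not point outward on any face of the box $\{|x|\le z,\ 0\le u\le S_u(y(z))\}$. The box is therefore forward invariant, and it contains the initial state. This proves A.

Let $\vartheta>0$ solve $d\vartheta=u_1\tanh((\alpha+\gamma)\vartheta)$. Let $K^{2n}=u_1/(\bar u-u_1)$, so that $S_u(K^2y_{th})\ge u_1$. Take $y_0$ small enough that $K\sigma<\vartheta$, and write $x=x^b$. If $x_k\ge K\sigma$ and $i$ listens to $k$, then $u_i^b\ge u_1$ and

$$
dx_i\ge u_1\tanh(\alpha x_i+\gamma x_k)>0 .
$$

If also $x_i\le x_k$, this forces $x_i\ge\vartheta$. In either case $x_i\ge K\sigma$, so by strong connectivity this bound holds for all agents. The same argument at an agent with the smallest opinion gives $x\ge\vartheta\mathbf 1$. ∎

In the first case of B, the input is *rejected*. In the second, it *triggers a cascade*. A *pattern* is a nonzero vector $b\ge0$, and its *threshold* is

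$$
s^*(b)=\inf\{s>0:\ sb\text{ triggers a cascade}\}.
$$

By A, $x^b$ is nondecreasing in $b$, so every amplitude above $s^*(b)$ triggers a cascade. The threshold is finite because $x^b\ge b/d$. Part A also shows that an input of mixed signs keeps all opinions small whenever its absolute value is rejected.

Suppose instead that $\gamma<0$ and $G$ is bipartite. Reversing the signs of $x_i$ and $b_i$ on one part turns (1) into the same system with weight $|\gamma|$. All our results therefore apply to disagreement cascades on such graphs, for inputs whose signs follow the bipartition.

## III. Lane–Emden Reduction

We compare the rejected inputs with the set

$$
\mathcal K=\{b\ge0:\ Hz\ge b+z^p\text{ for some }z\ge0\}.
$$

This set is convex and does not depend on $y_{th}$. For a pattern $b$, define

$$
\Gamma(b)=\max_i\frac{\big(R\,(Rb)^p\big)_i}{(Rb)_i}. \tag{3}
$$

Note that $\Gamma(sb)=s^{2n}\Gamma(b)$. The next two lemmas are matrix forms of the argument of Brezis and Cabré [8], included for completeness.

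**Lemma III.1 (Soft Minimum).** *For positive vectors $f,z$ and $r>0$, the vector $\psi=(f^{-r}+z^{-r})^{-1/r}$ satisfies*

$$
H\psi\ge(\psi/f)^{r+1}Hf+(\psi/z)^{r+1}Hz .
$$

*Proof.* The function $(s,t)\mapsto(s^{-r}+t^{-r})^{-1/r}$ is concave and homogeneous of degree one. It is therefore bounded above by its differential at $(f_i,z_i)$:

$$
\psi_k\le(\psi_i/f_i)^{r+1}f_k+(\psi_i/z_i)^{r+1}z_k,
$$

with equality for $k=i$. Multiply by $H_{ik}$, which is nonpositive for $k\ne i$, and sum over $k$. ∎

**Lemma III.2 (Solvability Criterion, [8]–[10]).** *Let $b$ be a pattern. If $b\in\mathcal K$, then $\Gamma(b)\le4$. If $\Gamma(b)\le2^{-p}$, then $b\in\mathcal K$.*

*Proof.* Put $f=Rb$. If $Hz\ge b+z^p$, then $z\ge f$. Lemma III.1 with $r=1$ gives $f/2\le\psi\le f$ and $H\psi\ge\psi^2z^{p-2}\ge f^p/4$. Hence $Rf^p\le4f$.

If $\Gamma(b)\le2^{-p}$, then $z=f+2^pRf^p\le2f$, and $Hz=b+(2f)^p\ge b+z^p$. ∎

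The feedback in (1) saturates and involves the neighbors of each agent. To compare it with a pure power, put

$$
\Phi(x)=\big(S_u(y(x))-\underline u\mathbf 1\big)\tanh(Mx),
$$

which is nondecreasing for $x\ge0$. Call $x\ge0$ *tame* if $Mx\le(2d/u_0)x$.

**Lemma III.3 (Pointwise Estimates).**

**A.** *There is a constant $C_1$ such that every tame $x$ satisfies*

$$
\Phi(x)\le C_1\sigma^{-2n}x^p,\qquad 0\le\underline u\,\big(Mx-\tanh(Mx)\big)\le C_1x^3 .
$$

**B.** *If $0\le x\le K\sigma\mathbf 1$ and $dx\ge\underline u\tanh(Mx)$, then $x$ is tame.*

**C.** *If $b$ is rejected, then $x=x^b$ satisfies*

$$
Hx\ge c\,(b+\sigma^{-2n}x^p)-C_1x^3. \tag{4}
$$

*Proof.* For tame $x$ we have $Ax\le Cx$, so $y(x)\le x^2+(Ax)^2\le Cx^2$. Part A follows from $S_u(y)-\underline u\le\bar u(y/y_{th})^n$ and from $t-t^3/3\le\tanh t\le t$ for $t\ge0$.

In B, a small $y_0$ ensures that each entry of $\tanh(Mx)$ is at most $dK\sigma/u_0\le1/2$. Then $Mx\le2\tanh(Mx)\le(2d/u_0)x$.

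For C, write $u=u^b$. The equilibrium equation gives

$$
dx-\underline u\tanh(Mx)=(\underline u/u)\,b+(\mathbf 1-\underline u/u)\,dx .
$$

Here $\underline u/u_i\ge u_0/\bar u$. Since $y_i(x)\ge x_i^2$ and $x_i<K\sigma$,

$$
u_i-\underline u\ge\Big(\bar u-\frac d{\alpha+\gamma}\Big)\frac{(x_i/\sigma)^{2n}}{1+K^{2n}} .
$$

By B, $x$ is tame, and the second estimate in A gives (4). ∎

We will repeatedly use the vector $q_0=T^{-\beta}h$. Since $h\le T\mathbf 1$ and $(\beta-1)p=\beta$, it satisfies

$$
Hq_0=T^{-\beta}\mathbf 1\ge q_0^p. \tag{5}
$$

**Theorem III.4 (Uniform Reduction).** *There are constants $c_*,C_*$ such that every input in $c_*\sigma\mathcal K$ is rejected and, under Assumption 2, every rejected input lies in $C_*\sigma\mathcal K$.*

*Proof.* Let $Hz\ge b'+z^p$ with $b',z\ge0$. Then $z$ is tame because $Hz\ge0$, and $z\le d^{1/(2n)}\mathbf 1$ because $z^p\le dz$. Put $x=c_*\sigma z$. For small $c_*$ we have $x<K\sigma\mathbf 1$ and

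$$
dx-\underline u\tanh(Mx)\ge Hx\ge c_*\sigma b'+c_*^{-2n}\sigma^{-2n}x^p\ge c_*\sigma b'+\Phi(x).
$$

Thus $x$ solves (2) for the input $c_*\sigma b'$, which is therefore rejected.

Conversely, let $b$ be rejected and put $\xi=x^b/\sigma$. By (4),

$$
H\xi\ge c\,(b/\sigma+\xi^p)-C_1y_{th}\xi^3 .
$$

With the same $c$, we claim that

$$
C_1y_{th}\xi^3\le\tfrac c2\xi^p+C_2T^{-\beta}\mathbf 1
$$

for a constant $C_2$. For $n=1$ this holds when $y_0$ is small. For $n>1$, the first term on the right suffices wherever $\xi_i^{p-3}\ge2C_1y_{th}/c$. At the other agents the left side is at most $Cy_{th}^{p/(p-3)}$, which is at most $C(dT)^{-\beta}$ by Assumption 2.

Put $z=\xi+(C_2+1)q_0$. By (5),

$$
Hz\ge c\,b/\sigma+\tfrac c2\xi^p+q_0^p\ge c'(b/\sigma+z^p)
$$

for a constant $c'$. The vector $(c')^{1/(2n)}z$ then shows that $(c')^\beta b/\sigma\in\mathcal K$. ∎

## IV. General Networks: A Formula for the Cascade Threshold

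The reduction gives the threshold in terms of two linear solves. We also give a criterion that does not need Assumption 2.

For the latter, let $g$ be the equilibrium reached from $x=0$ under a pattern $b$ when attention is frozen at $\underline u$. The proof of Proposition II.1A shows that $g$ exists and that $g\le x^b$. Strong connectivity gives $g>0$. The negative Jacobian of the frozen dynamics at $g$ is

$$
J=dI-\underline u\operatorname{diag}\big(\operatorname{sech}^2(Mg)\big)M .
$$

Since $J\ge H$, its inverse is nonnegative.

**Theorem IV.1 (Cascade Threshold).** *Let Assumption 1 hold and let $b$ be a pattern.*

**A.** *Under Assumption 2,*

$$
s^*(b)\asymp\sqrt{y_{th}}\;\Gamma(b)^{-1/(2n)}. \tag{6}
$$

**B.** *Put $\tilde\Gamma=\max_i(J^{-1}g^p)_i/g_i$. With or without Assumption 2, the input $b$ is rejected if $\tilde\Gamma\le c\,y_{th}^n$, and it triggers a cascade if $\tilde\Gamma>C\,y_{th}^n$.*

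*Proof.* Part A follows from Theorem III.4, Lemma III.2 and the homogeneity of $\Gamma$.

For B, put $\phi=J^{-1}g^p\ge0$, and suppose first that $\phi\le\kappa\sigma^{2n}g$. Since $g^p=J\phi\le d\phi$, we get $g\le(\kappa d)^{1/(2n)}\sigma\mathbf 1$. Choose the constant $\kappa$ so that $2(\kappa d)^{1/(2n)}<K$ and $2^pC_1\kappa\le1$. Then $g$ is tame by Lemma III.3B. The vector $x=g+\kappa^{-1}\sigma^{-2n}\phi$ is at most $2g$. By concavity of $\tanh$ on $[0,\infty)$,

$$
dx-\underline u\tanh(Mx)\ge b+J(x-g)=b+\kappa^{-1}\sigma^{-2n}g^p\ge b+\Phi(2g)\ge b+\Phi(x).
$$

Hence $x^b\le x<K\sigma\mathbf 1$, and $b$ is rejected.

Conversely, let $b$ be rejected and put $x=x^b$. Then $g$ is tame, so $Hg\ge-C_1g^3$. Apply Lemma III.1 with $r=2$ to $g$ and $x$. Since $g/\sqrt2\le\psi\le g\le x$, estimate (4) gives

$$
J\psi\ge H\psi\ge c\,\sigma^{-2n}g^p-Cg^3. \tag{7}
$$

Differentiation shows that $\tanh t-t\operatorname{sech}^2t\ge\frac23\tanh^3t$ for $t\ge0$. Using $dg=b+\underline u\tanh(Mg)$, we obtain

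$$
Jg\ge b+\tfrac23\underline u\tanh^3(Mg).
$$

Also $b\le dg\le d\vartheta\mathbf 1$, so $g^3\le C\big(b^3+\tanh^3(Mg)\big)\le CJg$. Now (7) gives $J(\psi+Cg)\ge c\,\sigma^{-2n}g^p$. Applying $J^{-1}$ yields $\phi\le C\sigma^{2n}g$. ∎

Up to constants, a cascade occurs when the first correction due to attention feedback is as large as the response without feedback, at some agent. Part A also answers the tuning question of [3] in this regime. Every threshold scales as $\sqrt{y_{th}}$.

Eigenvector centrality is a limiting case. Fix the graph, and let $v,w$ be right and left Perron vectors with $\langle w,v\rangle=1$. As $\epsilon\to0$ we have $\epsilon R\to vw^{\mathsf T}$, and therefore

$$
\epsilon^p\,\Gamma(b)\to\langle w,v^p\rangle\langle w,b\rangle^{2n}.
$$

In this limit (6) depends on $b$ only through $\langle w,b\rangle$, as in [3]. The next section shows that this description is not uniform in $N$.

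**Corollary IV.2.** *Under Assumptions 1 and 2, every pattern satisfies $s^*(b)\|b\|_1\ge c\min_is^*(e_i)$. Thus distributing an input saves at most a constant factor in its total size.*

*Proof.* Let $0<s<\min_is^*(e_i)$. Each $se_i$ lies in the convex set $C_*\sigma\mathcal K$, and so does $sb/\|b\|_1$. Hence $(c_*/C_*)\,sb/\|b\|_1$ is rejected. ∎

## V. Multiscale Centrality: Near-Optimal Design of Inputs

Formula (6) evaluates one pattern. It does not say how to search among exponentially many, as one must when choosing $k$ agents to inform. A centrality vector is useful for this because it is a linear test. We now construct enough linear tests to capture the threshold.

Let $L=\lceil\beta\log_2(dT)\rceil\ge1$. For $j=0,\dots,L$, define

$$
q_j=2^jq_0,\qquad V_j=\operatorname{diag}(q_j^{2n}),\qquad W_j=\operatorname{diag}(q_j)^{-1}\big[H^{-1}-(H+V_j)^{-1}\big]. \tag{8}
$$

The $N(L+1)$ rows of these matrices are the *multiscale centrality vectors*. Denote their collection by $\mathcal W$, and put

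$$
\omega(b)=\max_{w\in\mathcal W}\langle w,b\rangle .
$$

The bracket in (8) is the part of the linear response that the extra damping $V_j$ removes. Row $i$ of $W_j$ thus measures the influence of each agent on agent $i$ over times longer than the scale set by $V_j$.

For a pattern $b$, write $f=Rb$ and

$$
\phi_j=f-(H+V_j)^{-1}b=(H+V_j)^{-1}V_jf .
$$

Then

$$
0<\phi_j\le f,\qquad \phi_j\le\omega(b)\,q_j,\qquad H\phi_j=V_j(f-\phi_j),\qquad f\le2\phi_L. \tag{9}
$$

Only the last relation needs an argument. We have $q_L\ge d^\beta h\ge d^{1/(2n)}\mathbf 1$, so $V_L\ge dI$. Hence $d(f-\phi_L)\le H\phi_L\le d\phi_L$.

**Theorem V.1 (Multiscale Centrality).** *Under Assumptions 1 and 2, every pattern $b$ satisfies*

$$
\frac{c\,\sqrt{y_{th}}}{L^{1/(2n)}\,\omega(b)}\ \le\ s^*(b)\ \le\ \frac{C\,\sqrt{y_{th}}}{\omega(b)} .
$$

*Proof.* By Theorem III.4, the upper bound follows if $\omega(b)\le4$ for every pattern $b\in\mathcal K$. Let $Hz\ge b+z^p$, so that $z\ge f$, and put $\psi=q_jz/(q_j+z)$. Since $Hq_j\ge0$, Lemma III.1 gives

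$$
(H+V_j)\psi\ge\psi^2z^{p-2}+q_j^{2n}\psi .
$$

At an agent where $z\le q_j$, we have $\psi\ge z/2$, and the second term is at least $q_j^{2n}z/2$. At any other agent $\psi\ge q_j/2$, and the first term is at least $q_j^{2n}z/4$ because $p\ge3$. Therefore $(H+V_j)\psi\ge V_jf/4$, which gives $\phi_j\le4\psi\le4q_j$.

For the lower bound, scale $b$ so that $\omega(b)=1$, and put $b'=b+T^{-\beta}\mathbf 1$. The added input has linear response $q_0\le q_j$, so $\omega(b')\le2$. Let $f$ and $\phi_j$ now refer to $b'$. By (9),

$$
q_0\le f\le4q_L,\qquad \phi_j\le2q_j .
$$

Fix an agent $i$. If $f_i\le4q_{0,i}$, then $f_i^p\le4^p(Hq_0)_i$ by (5). Otherwise there is a $j<L$ with $4q_{j,i}<f_i\le8q_{j,i}$, and then

$$
(H\phi_j)_i=q_{j,i}^{2n}(f_i-\phi_{j,i})\ge\tfrac12\,8^{-2n}f_i^p .
$$

The vectors $Hq_0$ and $H\phi_j$ are all nonnegative, so the two cases combine to give

$$
f^p\le C\,H\Big(q_0+\sum_{j<L}\phi_j\Big).
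$$

Apply $R$. Each of the $L+1$ vectors in parentheses is at most $f$, so $\Gamma(b')\le CL$. By monotonicity and (6), $s^*(b)\ge s^*(b')\ge c\,\sigma L^{-1/(2n)}$. ∎

**Corollary V.2 (Input Design).** *Let Assumptions 1 and 2 hold, and let $\mathcal B$ be a nonempty compact set of patterns. If $(\hat w,\hat b)$ maximizes $\langle w,b\rangle$ over $\mathcal W\times\mathcal B$, then*

$$
s^*(\hat b)\le CL^{1/(2n)}\inf_{b\in\mathcal B}s^*(b).
$$

*Finding $\hat b$ takes $L+2$ matrix inversions and $N(L+1)$ linear maximizations over $\mathcal B$.*

*Proof.* For every $b\in\mathcal B$, Theorem V.1 gives $s^*(\hat b)\le C\sigma/\omega(\hat b)\le C\sigma/\omega(b)\le CL^{1/(2n)}s^*(b)$. ∎

To choose $k$ agents that receive a common input, it suffices to sum the $k$ largest entries of each vector in $\mathcal W$ and keep the best set. Restrictions to accessible agents and weighted norm budgets are handled in the same way. For the exponent $n=3$ used in [3], the loss in amplitude grows as the sixth root of a logarithm.

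We next ask whether other centrality vectors could do better. Say that a finite set $\mathcal U\subset\mathbb R^N$ *predicts within a factor $F$* if every pattern satisfies

$$
\max_{w\in\mathcal U}\langle w,b\rangle\le\frac1{s^*(b)}\le F\max_{w\in\mathcal U}\langle w,b\rangle .
$$

The set may depend in any way on the graph and the parameters. By Theorem V.1, a multiple of $\mathcal W$ predicts within $CL^{1/(2n)}$.

**Theorem V.3 (Limits of Centrality).** *Let Assumptions 1 and 2 hold, and suppose that $m$ vectors predict within a factor $F$.*

**A.** *On every graph, $mF\ge c\,NT^{-\beta}$.*

**B.** *For $\underline u=d/(\alpha+2\gamma)$, there are arbitrarily large strongly connected digraphs, with $\underline u<u_a$ and $L\le C\log N$, on which necessarily*

$$
F\ge c\left(\frac{\log N}{\log(2+\log m)}\right)^{1/(2n)}.
$$

*Proof.* **A.** Since $x^b\ge b/d$, we have $s^*(e_i)\le dK\sigma$. Thus for each $i$ some $w\in\mathcal U$ has $w_i\ge c/(F\sigma)$. One vector $w$ serves at least $N/m$ agents. Let $b$ be their indicator. Since $\Gamma(\mathbf 1)\le T^p$, formula (6) gives

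$$
\frac{cN}{mF\sigma}\le\langle w,b\rangle\le\frac1{s^*(b)}\le\frac1{s^*(\mathbf 1)}\le\frac{CT^\beta}\sigma .
$$

**B.** We construct random patterns with low thresholds. One vector must detect a fraction $1/m$ of them, and hence their average, whose threshold is much higher.

*The graph.* Take a complete 4-ary tree of height $\ell\ge6$, in which each internal vertex listens to its children. Add a path of $2\ell$ vertices. The first listens to the root, each later one listens to its predecessor, and every leaf listens to the last.

The Perron vector $v$ is constant on levels, which gives $\lambda_{max}^{3\ell+1}=4^\ell$ and $\max_iv_i\le4^\ell\min_iv_i$. Thus $\lambda_{max}<4^{1/3}<2$, so $\underline u<u_a$ and $\epsilon\ge c$. Since $h\le v/(\epsilon\min_iv_i)$, we get $L\le C\ell$. Also $\ell\asymp\log N$.

Here $H=2\gamma\underline u\,(I-A/2)$. Multiplying $H$ by $t$ multiplies $\mathcal K$ by $t^\beta$, so we may compute $\mathcal K$ with $H=I-A/2$. Let $H_0$ be its principal submatrix on the tree, and let $R_0=H_0^{-1}$.

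*Patterns with low thresholds.* Let each internal vertex select two of its children, uniformly and independently. Let $\mathcal T$ be the binary subtree reached from the root by these selections, and let $b_{\mathcal T}$ indicate its leaves. Then $H_0\mathbf 1_{\mathcal T}=b_{\mathcal T}$.

Suppose $Hz\ge sb_{\mathcal T}+z^p$ with $z\ge0$ and $s>0$. Let $Z_j$ be the mean of $z$ over the vertices of $\mathcal T$ at height $j$. Then $Z_0\ge s$, and Jensen's inequality gives $Z_j\ge Z_{j-1}+Z_j^p$. It follows that

$$
Z_{j-1}^{-2n}-Z_j^{-2n}\ge2nZ_j^{-p}(Z_j-Z_{j-1})\ge2n .
$$

Summing gives $s^{-2n}\ge2n\ell$. By Theorem III.4, $1/s^*(b_{\mathcal T})\ge c\,\ell^{1/(2n)}/\sigma$ for every $\mathcal T$.

Consequently there are a vector $w\in\mathcal U$ and an event $\mathcal E$ of probability at least $1/m$ on which $\langle w,b_{\mathcal T}\rangle\ge c\,\ell^{1/(2n)}/(F\sigma)$. For $\bar b=\mathbb E[b_{\mathcal T}\mid\mathcal E]$ this gives

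$$
\frac1{s^*(\bar b)}\ge\langle w,\bar b\rangle\ge\frac{c\,\ell^{1/(2n)}}{F\sigma}. \tag{10}
$$

*The averaged pattern.* Put $\pi_\nu=\mathbb P(\nu\in\mathcal T\mid\mathcal E)$, so that $H_0\pi=\bar b$. We claim that

$$
R_0\pi^p\le\Lambda\pi,\qquad \Lambda:=\sum_{j\ge0}\min\big\{1,\ 2^{-\lfloor j/2\rfloor}(2+\log m)\big\}\le C\log(2+\log m). \tag{11}
$$

Fix a vertex $\nu$, and let $D_j$ be its descendants $j$ levels below. Then

$$
(R_0\pi^p)_\nu=\sum_j2^{-j}\sum_{\nu'\in D_j}\pi_{\nu'}^p .
$$

For nonempty $D_j$ we have $\pi_{\nu'}\le\pi_\nu$ on $D_j$ and $\sum_{\nu'\in D_j}\pi_{\nu'}=2^j\pi_\nu$. We may thus assume $\pi_\nu>0$.

Let $X_j\in[0,1]$ be the mean of $\pi_{\nu'}/\pi_\nu$ over the $2^j$ vertices of $D_j$ reached from $\nu$ by selections. This is defined whether or not $\nu\in\mathcal T$. Since $p\ge2$,

$$
2^{-j}\sum_{\nu'\in D_j}\pi_{\nu'}^p\le2^{-j}\sum_{\nu'\in D_j}\pi_{\nu'}\,\mathbb P(\nu'\in\mathcal T\mid\mathcal E)\le\pi_\nu\,\mathbb E[X_j\mid\mathcal E].
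$$

Put $i=\lfloor j/2\rfloor$. Under the original law, condition on the first $i$ generations of selections from $\nu$. Then $2^iX_j$ is a sum of $2^i$ independent variables in $[0,1]$. Each vertex of $D_j$ is reached with probability at most $2^{i-j}$, so this sum has mean at most $2^{i-j}\,2^{i-j}\,2^j\le1$. Using $e^t\le1+2t$ on $[0,1]$, we obtain $\mathbb E\exp(2^iX_j)\le e^2$. By Jensen's inequality,

$$
2^i\,\mathbb E[X_j\mid\mathcal E]\le\log\mathbb E\big[\exp(2^iX_j)\mid\mathcal E\big]\le2+\log m .
$$

This proves (11).

*Closing the loop.* Estimate (11) also holds for the unconditional probabilities $\rho_\nu=\mathbb P(\nu\in\mathcal T)$. The vector $H_0\rho$ equals $2^{-\ell}$ on the leaves and zero elsewhere. Put $f=\pi+\rho$, so that $f\le2\cdot\mathbf 1$ and $R_0f^p\le2^{p-1}\Lambda f$. Take $\kappa=c\Lambda^{-1/(2n)}$ with $c$ small. On the tree,

$$
z:=\kappa f+(2\kappa)^pR_0f^p\le2\kappa f,\qquad H_0z\ge\kappa\bar b+\kappa H_0\rho+z^p .
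$$

At the $j$th vertex of the path, set $z=4\kappa(2/3)^j$. There $Hz\ge z/4\ge z^p$, since $\kappa$ is small. At each leaf the path lowers $Hz$ by $2\kappa(4/9)^\ell$, which is at most $\kappa2^{-\ell}$ because $\ell\ge6$.

Thus $\kappa\bar b\in\mathcal K$, and $s^*(\bar b)\ge c\,\sigma\Lambda^{-1/(2n)}$. Together with (10), this gives $F\ge c(\ell/\Lambda)^{1/(2n)}$. ∎

When $T$ is bounded, order $N$ vectors are therefore necessary and sufficient for prediction within a constant factor. Any single centrality vector then errs by a factor of order at least $N$. By part B, any polynomial number of vectors improves on Theorem V.1 by at most $O((\log\log N)^{1/(2n)})$ in the worst case. This limits linear tests, and is not a hardness result for arbitrary algorithms.

## VI. Regular Networks: Smallest Inputs and Critical Dimensions

Input strength is measured in [3] by the Euclidean norm. For this cost the logarithmic loss disappears on regular graphs. Let

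$$
s_{\min}=\inf\{s^*(b):\ b\ge0,\ \|b\|_2=1\}.
$$

By Proposition II.1A, every constant input of norm less than $s_{\min}$ keeps all opinions small, whatever its signs. For undirected $G$, let $\epsilon=\epsilon_1\le\dots\le\epsilon_N$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_1,\dots,v_N$.

**Theorem VI.1 (Smallest Triggering Input).** *Let $G$ be undirected and regular, and let Assumptions 1 and 2 hold. Then*

$$
s_{\min}\asymp\sqrt{y_{th}}\ \min_{i,k}\frac{\epsilon_k^\beta}{\big(\sum_{l\le k}v_{l,i}^2\big)^{1/2}}. \tag{12}
$$

*This value is attained, up to a constant factor, in the direction of the longest vector in $\mathcal W$. The threshold of the centrality eigenvector $v_1=\mathbf 1/\sqrt N$ is $s^*(v_1)\asymp\sqrt{y_{th}}\,\epsilon^\beta\sqrt N$, which is the term $k=1$.*

The proof adapts Hedberg's splitting argument [17], applied to semigroups by Varopoulos [18].

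*Proof.* The last claim follows from (6) and $\Gamma(\mathbf 1)=\epsilon^{-p}$. Let $\Omega=\max_{w\in\mathcal W}\|w\|_2$. By Theorem V.1, the longest vector, once normalized, has threshold at most $C\sigma/\Omega$. We show that $s_{\min}\ge c\,\sigma/\Omega$ and then evaluate $\Omega$.

For $r\in\{1,2\}$ and $B>0$, we have the implication

$$
\|(Rb)^p\|_r\le B^{2n}\|b\|_r^p\ \text{ for all }b\ge0\quad\Longrightarrow\quad\{b\ge0:\|b\|_r\le2^{-\beta}/B\}\subset\mathcal K. \tag{13}
$$

Indeed, for such $b$ the iterates of $b'\mapsto b+(Rb')^p$, started at $b$, are nondecreasing and have norm at most $2\|b\|_r$. If $b^\infty$ is their limit, then $z=Rb^\infty$ solves $Hz=b+z^p$.

On a regular graph, $V_j=\mu_jI$ and $q_j=\mu_j^{1/(2n)}\mathbf 1$, where $\mu_j=4^{nj}\epsilon$. The semigroup $e^{-tH}$ is nonnegative and contracts both $\ell^1$ and $\ell^\infty$. For such semigroups, the Hopf–Dunford–Schwartz theorem [19, Theorem VIII.7.7] states that

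$$
b^\sharp=\sup_{t>0}\frac1t\int_0^te^{-sH}b\,ds\quad\text{satisfies}\quad\|b^\sharp\|_2\le2\sqrt2\,\|b\|_2\qquad(b\ge0).
$$

The vector $\mu(H+\mu I)^{-1}b$ is the average of these means with density $\mu^2te^{-\mu t}$, so it is at most $b^\sharp$.

Scale a pattern so that $\Omega\|b\|_2=1$. Then $\omega(b)\le1$, and (9) gives $\phi_j\le q_j$ and $f\le2q_L$. If $f_i\le2q_{0,i}$, then $f_i^p\le C\epsilon f_i$. Otherwise $2q_{j,i}<f_i\le4q_{j,i}$ for some $j$, and

$$
f_i^p\le C\mu_j(f_i-\phi_{j,i})=C\big(\mu_j(H+\mu_jI)^{-1}b\big)_i\le Cb_i^\sharp .
$$

Since $\|\epsilon f\|_2\le\|b\|_2$, we obtain $\|f^p\|_2\le C\|b\|_2$. By homogeneity, the hypothesis of (13) holds with $r=2$ and $B=C\Omega$. Theorem III.4 gives $s_{\min}\ge c\,\sigma/\Omega$.

Finally, row $i$ of $W_j$ has squared norm

$$
\mu_j^{-1/n}\sum_l\frac{\mu_j^2\,v_{l,i}^2}{\epsilon_l^2(\epsilon_l+\mu_j)^2}. \tag{14}
$$

Let $\Theta=\max_{i,k}\epsilon_k^{-2\beta}\sum_{l\le k}v_{l,i}^2$. The terms of (14) with $2^{a-1}\mu_j<\epsilon_l\le2^a\mu_j$ contribute at most $C\Theta\,2^{a/n}\min\{1,4^{-a}\}$. Summing over $a\in\mathbb Z$ gives $\Omega^2\le C\Theta$.

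Conversely, $\mu_0\le\epsilon_k\le2d\le2\mu_L$, so for each $k$ there is a $j$ with $\mu_j\asymp\epsilon_k$. Keeping the terms $l\le k$ in (14) gives $\Omega^2\ge c\,\Theta$. This proves (12). ∎

**Corollary VI.2 (Critical Dimensions).** *Let $G$ be the $D$-dimensional nearest-neighbor torus with equal sides of length at least $3$. Under Assumptions 1 and 2,*

$$
s_{\min}\asymp\sqrt{y_{th}}\,\min\{\epsilon^\beta N^{1/2},\ \epsilon^{\beta-D/4},\ 1\}.
$$

*If $(D,n)\ne(3,1)$, the threshold of a single informed agent is*

$$
s^*(e_i)\asymp\sqrt{y_{th}}\,\min\{\epsilon^\beta N,\ \epsilon^{\beta-D/2},\ 1\}.
$$

*Proof.* Assumption 1 bounds $D$ by a constant. By translation invariance, $\sum_{l\le k}v_{l,i}^2=k/N$ whenever $k$ is the last index of an eigenvalue, and only these $k$ matter in (12). Counting Fourier modes gives $\epsilon_k-\epsilon\asymp((k-1)/N)^{2/D}$. For $r\in\{1,2\}$ it follows that

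$$
\min_k\epsilon_k^\beta(N/k)^{1/r}\asymp\min\{\epsilon^\beta N^{1/r},\ \epsilon^{\beta-D/(2r)},\ 1\}. \tag{15}
$$

To see this, put $t=(k/N)^{2/D}$. The terms with $k\ge2$ are comparable to $\max\{\epsilon,t\}^\beta\,t^{-D/(2r)}$, which is smallest at $t=\epsilon$ or at an endpoint. The case $r=2$ proves the first claim.

Choosing $\mu_j\asymp\epsilon_k$ gives $\omega(e_i)\ge(W_j)_{ii}\ge c\,\epsilon_k^{-\beta}k/N$. Theorem V.1 and (15) then give the upper bound on $s^*(e_i)$.

For the lower bound, the entries of $e^{-tH}e_i$ sum to $e^{-\epsilon t}$. Each is at most the diagonal entry

$$
N^{-1}\sum_ke^{-t\epsilon_k}\le Ce^{-\epsilon t}\big(N^{-1}+(1+t)^{-D/2}\big).
$$

Interpolate between these two bounds, using $1-1/p=1/\beta$. Since $D\ne2\beta$, we get

$$
\|Re_i\|_p\le C\int_0^\infty e^{-\epsilon t}\big(N^{-1}+(1+t)^{-D/2}\big)^{1/\beta}dt\le C\big(\epsilon^{-1}N^{-1/\beta}+\epsilon^{D/(2\beta)-1}+1\big).
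$$

Because $\|Rb\|_p\le\|Re_i\|_p\|b\|_1$, we may apply (13) with $r=1$ and $B=\|Re_i\|_p^\beta$. Theorem III.4 completes the proof. ∎

At fixed $\epsilon$, an input aligned with the centrality eigenvector of a large regular graph needs a norm of order $\sqrt N$ times the optimum. The benefit of tuning toward criticality also depends on dimension. Measure inputs in units of $\sqrt{y_{th}}$, and let first $N\to\infty$ and then $\epsilon\to0$ within Assumption 2. The smallest triggering norm on the torus tends to zero exactly when $D<4+2/n$. The threshold of one informed agent tends to zero when $D<2+1/n$ and stays bounded below when $D>2+1/n$. For $n\ge2$, a large planar lattice can thus be made arbitrarily sensitive to one member, while a large three-dimensional lattice cannot.

Several questions remain. We have not optimized the constants or estimated the duration of a cascade. For inputs of mixed signs we prove only a sufficient condition for rejection. Disagreement cascades on graphs that are not bipartite lack the order structure used here, and we do not know whether their inputs can be designed with a comparable guarantee.
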